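# Maximizing Revenue in Online Dial-a-Ride with $s$ Extra Segments: Deterministic Ratio $2+\Theta(1/s)$, and Below 2 with Randomization for Large $s$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server chooses among ride requests that arrive over time, aiming to earn as much revenue as possible by a time limit $T$. Travel between two locations takes at most one *segment* of length $T/f$. Against an offline schedule that must finish two segments early, the published bounds on the deterministic competitive ratio are 2 and 5. We prove that if the offline schedule must finish $s$ segments early, the optimal deterministic ratio is $2+\Theta(1/s)$. Three segments suffice for ratio 3, and the least $s$ that allows ratio 2 is $\Theta(\sqrt f)$. We then show that randomization breaks the barrier of 2. Once $s$ exceeds an absolute constant, there is a 1.944-competitive algorithm against an oblivious adversary, for all such metrics and all revenues. These algorithms may take exponential time. Finally, on any fixed graph we obtain a deterministic ratio that tends to $e/(e-1)$ as $s$ grows.

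## 1 Introduction

In online dial-a-ride, a vehicle carries passengers between points of a metric space and learns of each ride only when it is requested. In the revenue version, ROLDARP, each ride has a value and the working day has a fixed end. The vehicle holds one passenger at a time and usually cannot serve everyone, so it must decide which rides to accept as well as how to route them.

Requests that arrive at the last moment defeat any online algorithm. Christman et al. [5, 6] therefore bound all travel times by $T/f$ and disregard the last two segments of the offline schedule. Their *segmented best path* algorithm (SBP) is then 5-competitive, and no deterministic algorithm has ratio below 2 [6].

These bounds combine two effects: the difficulty of the last few rides, and the cost of not knowing the future throughout the day. We separate them by disregarding $s$ segments, where $s$ need not grow with $T$ or with the graph. The second effect turns out to cost deterministic algorithms a factor of exactly 2, and randomized algorithms strictly less.

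### 1.1 Related work

Feuerstein and Stougie [10] studied online dial-a-ride with makespan and latency objectives. For revenue maximization, Christman and Forcier [7] obtained ratio 2 on uniform metrics. SBP was introduced in [5] with an upper bound of 6. The work closest to ours is [6], which determines that SBP has ratio 5, proves the general lower bound of 2, and proposes the extra-time interpretation used here. For the offline problem see [1, 16].

Azar and Vardi [2] consider online routing with time windows, unit revenues and unit service times. They obtain a constant ratio when windows are long relative to the diameter, by solving an orienteering problem in each phase. Our algorithm in Section 3 has this form, as does SBP, and its analysis adapts the classical greedy argument [11].

If all distances are equal and rides take negligible time, ROLDARP is essentially a case of edge-weighted online matching with free disposal. There, Fahrbach et al. [9] beat ratio 2, and Blanc and Charikar [3] improved the constant. In a general metric each decision selects a whole route and different routes overlap, so the problem resembles online coverage. For online allocation with coverage valuations, no polynomial-time algorithm beats 2 unless NP = RP [13].

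Our randomized algorithm borrows two ideas. One is to limit the probability of choosing any one element, as in random greedy [4]. The other is to optimize a concave surrogate, as in water-filling [8, 12, 14, 15]. The new ingredient is to compare each decision with both the recent past and the entire future of the offline schedule.

### 1.2 Our results

Let $\mathrm{opt}_s$ be the largest revenue of a schedule that finishes $s$ segments early. Let $\rho(f,s)$ be the best deterministic competitive ratio against $\mathrm{opt}_s$ over all metrics of diameter at most $T/f$, and put $\rho(s)=\sup_f\rho(f,s)$. For every integer $s\ge3$ we prove
$$2+\frac1{2\cdot10^6\,s}\ \le\ \rho(s)\ \le\ \min\Big\{3,\ 2+\frac6s\Big\}$$
(Sections 2.1 and 3). The lower bound uses uniform revenues and also holds for $s=2$, so the lower bound of 2 in [6] is not tight.

Our main algorithmic result is a randomized algorithm with ratio 1.944 whenever $s$ is at least an absolute constant (Section 4). Randomized algorithms cannot achieve a ratio below $6/5$ for any fixed $s$.

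For large $s$, these results also have a form without extra time. Suppose no request is released during the last $s$ segments, and compare with the true optimum over the whole day. The best deterministic ratio is still $2+\Theta(1/s)$, and the ratio 1.944 still holds.

The graphs in our deterministic lower bound must grow with $s$. On $N$ vertices with $s>N^2$, we give a deterministic algorithm with ratio $\frac e{e-1}\cdot\frac{s+2}{s-N^2}$ (Section 5).

As with SBP, we place no restriction on running time. We do not improve the upper bound of 5 at $s=2$, and we do not determine the optimal randomized ratio.

## 2 Preliminaries

We scale time so that a segment has length 1 and $T=f$. The numbers $2\le s<f$ are integers. The server starts at an origin in a complete graph whose edge weights lie in $(0,1]$ and satisfy the triangle inequality. It may wait or travel along edges, and it completes every edge that it begins.

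A request $r$ has a source, a different destination, a release time, and a revenue $p_r\ge0$. It becomes known at its release time and is *pending* from then until it is picked up. The server earns $p_r$ by carrying it directly to its destination by time $T$, with no other request on board. We write $rev(\cdot)$ for total revenue. For randomized algorithms the input is fixed before the random choices are made.

Besides $\mathrm{opt}_s$, we use the stronger benchmark $\mathrm{opt}_s^+\ge\mathrm{opt}_s$. It is the largest revenue that can be earned by time $T$ from requests released by time $T-s$.

A set of requests *fits in* $L$ if, ignoring release times, a server starting at any vertex can serve it within $L$ time units. Every subset of such a set also fits in $L$.

**Lemma 1.** *Fix any schedule.*

*(a) The requests that it picks up during a time interval $I$ fit in $|I|+2$.*

*(b) Let $I_1,\dots,I_m$ be disjoint intervals and let $y_1,\dots,y_m\in[0,1]$. There is a random set that contains each request picked up during $I_i$ with probability $y_i$, contains no other requests, and always fits in $\sum_i(y_i|I_i|+4)$.*

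*Proof.* For (a), move to the first source and copy the schedule. The initial move and the final ride each take at most 1.

For (b), join the ends of $I_i$ to form a circle and choose a uniformly random arc of length $y_i|I_i|$. Take the requests picked up during that arc. The arc is a union of at most two intervals, and (a) applies to each. ∎

### 2.1 General lower bound

**Theorem 2.** *Let $n=2(f-s)-2$ and $E=\lfloor\sqrt n/64\rfloor$, and suppose $E>24s$. Then*
$$\rho(f,s)\ge2+\frac{E-24s}{4n}.$$
*This holds even with uniform revenues and no releases after time $T-s$.*

*Proof idea.* The adversary replenishes every location that the server visits. An offline schedule that arrives after the server's last visit earns everything the server earned there, plus one more batch. Repeated visits by the server leave the offline schedule with spare time, which it spends on a slightly richer path. Whenever the server approaches such a path, releases along it lose their advantage, and the approach costs the server an empty step. The offline schedule thereby earns twice the server's revenue plus order $\sqrt n$ batches. The extra time is worth only $O(s)$ batches. The full proof is in Appendix 6.1. ∎

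## 3 Deterministic algorithms

We divide time into consecutive *windows*. At the start of each window, the server chooses a maximum-revenue set of pending requests that fits in the window, and then serves it. Only the window lengths remain to be chosen.

**Theorem 3.** *With suitable windows, this algorithm has competitive ratio at most*

*(a) $3$ against $\mathrm{opt}_s$, if $s\ge3$;*

*(b) $2+2/(s-4)$ against $\mathrm{opt}_s$, if $s>4$;*

*(c) $2+4/(s-8)$ against $\mathrm{opt}_s^+$, if $s>8$;*

*(d) $2$ against $\mathrm{opt}_s$, if $s\ge4\sqrt f+2$.*

*Proof.* For (a)–(c), windows start at times $\tau_1<\dots<\tau_J=T-s$, spaced $L$ apart, with $0\le\tau_1<L$. The last window has length $s$. Put $\tau_0=\tau_1-L$. Let $A_j$ be the revenue earned in window $j$, and let $A=\sum_{j<J}A_j$.

Remove from the benchmark schedule all requests that the algorithm serves before its last window. These have revenue at most $A$. Of the remaining requests, let $U_j$ for $j<J$ consist of those picked up in $(\tau_{j-1},\tau_j]$, and let $U_J$ consist of the rest. Every request in $U_j$ is pending at time $\tau_j$. If $rev(U_j)\le\alpha A_j$ for $j<J$ and $rev(U_J)\le\beta A_J$, then the benchmark is at most
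$$(1+\alpha)A+\beta A_J .$$

For (a), it suffices to treat $s=3$. Take $L=4$. An interval of length 4 splits into two of length 2, so Lemma 1(a) gives $\alpha=2$. Split $U_J$ by pickup time into $(\tau_J-4,\tau_J-3]$, $(\tau_J-3,\tau_J-2]$ and $(\tau_J-2,\tau_J]$. The first two parts fit in 3 by Lemma 1(a). So does the third, because its rides are completed by time $\tau_J$. Hence $\beta=3$.

For (b) take $L=2s-4$, and for (c) take $L=s-4$. Lemma 1(b), with probability $(L-4)/L$, gives $\alpha=L/(L-4)$. In both cases $U_J$ is picked up within an interval of length $2(s-2)$, so Lemma 1(a) gives $\beta=2$.

For (d), let window $j$ start at $\tau_j=j(j-1)$ and have length $2j$. Use all windows that end by $T$, and let $J\le\sqrt f$ be the last. Then $\tau_J>T-(4J+2)\ge T-s$. The benchmark requests picked up in $(\tau_{j-1},\tau_j]$, or at time 0 when $j=1$, fit in window $j$. Those among them that the algorithm never serves therefore have revenue at most $A_j$. The benchmark requests that it does serve contribute at most $\sum_jA_j$ in total. ∎

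**Corollary 4.** *We have $\rho(s)\ge2+1/(2\cdot10^6s)$ for $s\ge2$, and $\rho(s)\le\min\{3,2+6/s\}$ for $s\ge3$. Moreover, $\rho(f,s)>2$ if $s\le\sqrt f/2000$, and $\rho(f,s)\le2$ if $s\ge4\sqrt f+2$.*

*Proof.* The upper bounds follow from Theorem 3, using (a) for $s\le6$ and (b) for $s\ge6$ in the first claim. In Theorem 2, choose $f$ so that $n=(3072s)^2$. Then $E=48s$, and the bound is $2+1/(1572864s)$. Finally, if $s\le\sqrt f/2000$, then $n\ge f$ and $E\ge31s$. ∎

## 4 Randomized algorithms

### 4.1 Lower bound

**Proposition 5.** *For fixed $s$, no randomized algorithm has a ratio below $6/5$ against $\mathrm{opt}_s$ that holds for all $f$.*

*Proof.* Let $f=2n+1+s$. Take $2n$ locations at mutual distance 1, each consisting of two vertices so close together that all rides within locations take total time less than 1. Release one such ride, of revenue 1, at every location at time 0. At time $n$, release a second ride at $n$ uniformly random locations. Visiting those locations last shows that $\mathrm{opt}_s=3n$.

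Suppose a deterministic algorithm picks up $y\le n$ requests before time $n$. Afterwards it visits at most $n+s+2$ locations, and the expected number of locations with two pending requests is $(2n-y)/2$. Its expected revenue is at most
$$y+(n+s+2)+(2n-y)/2\le5n/2+s+2.$$
Average over the choices of a randomized algorithm and let $n\to\infty$. ∎

### 4.2 Upper bound

The greedy analysis pays once for benchmark requests that the algorithm serves, and once for those that it leaves pending. We improve on this by spreading the algorithm's choice over many good routes. A benchmark request then tends to stay pending for several windows, and it earns credit in the analysis in each of them.

Fix
$$\lambda=1.06,\qquad c=\frac{\lambda}{1+\lambda}=\frac{53}{103}.$$
The remaining parameters are absolute constants supplied by the following lemma, which is proved in Appendix 6.2.

**Lemma 6.** *There are an integer $m\ge1$, numbers $q\in(0,1)$ and $\kappa>0$, and a sequence $0=z_0\le z_1\le\dots\le z_m=1$ with the following property. If*
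$$d_i=\sqrt{z_i-z_{i-1}}-\sqrt{\kappa z_i}\quad\text{and}\quad K_i=\kappa+\lambda d_i^2,$$
*then*
$$B:=\sum_{i=1}^mq^{-i}K_i+\frac\kappa{1-q}<1.\tag{1}$$

In particular, $\kappa$ and all the $K_i$ are less than 1. Define
$$\varphi(x)=\begin{cases}1,&0\le x\le\kappa/c,\\[2pt] \dfrac{(1-c)x}{x-\kappa},&x\ge\kappa/c,\end{cases}\qquad\quad\Psi(x)=\int_0^x\varphi(t)\,dt.$$
The function $\varphi$ is continuous and nonincreasing, with values in $(0,1]$. Thus $\Psi$ is concave and differentiable.

> **Algorithm 1: Randomized Segmented Best Path (RSBP).**
>
> Window $j\ge1$ is $[T-Tq^{j-1},\,T-Tq^j)$, and $L_j$ denotes its length. At the start of every window with $L_j\ge L^*:=4(m+1)/(1-B)$:
>
> 1. Let $P_j$ be the set of pending requests.
> 2. Among all probability distributions on subsets of $P_j$ that fit in $L_j$, choose one maximizing $\sum_{r\in P_j}p_r\Psi(x_{j,r})$, where $x_{j,r}$ is the probability that the subset contains $r$.
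> 3. Draw a subset from this distribution and serve it.

The algorithm does not need to know $s$. For its analysis, put
$$h(y,x)=x+(y-x)\varphi(x).$$
This function is nonnegative for $x,y\ge0$ and increasing in $y$. Direct substitution gives
$$h(\kappa,x)=\max\{\kappa,cx\}.\tag{2}$$

**Lemma 7.** *For $1\le i\le m$ and $x\ge0$,*
$$h(K_i,x)+(1-x)\,c(1-z_i)\ \ge\ c(1-z_{i-1}).$$

*Proof.* On $[0,\kappa/c]$ we have $h(K_i,x)=K_i$, so the left side is nonincreasing there. We may therefore assume $x\ge\kappa/c$. Since $\lambda(1-c)=c$,
$$h(K_i,x)=cx+c\,d_i^2\frac{x}{x-\kappa}.$$
The claim now reads $z_ix+d_i^2x/(x-\kappa)\ge z_i-z_{i-1}$. By the arithmetic–geometric mean inequality,
$$z_ix+\frac{d_i^2x}{x-\kappa}=d_i^2+\kappa z_i+z_i(x-\kappa)+\frac{\kappa d_i^2}{x-\kappa}\ \ge\ \big(|d_i|+\sqrt{\kappa z_i}\big)^2\ \ge\ z_i-z_{i-1}.\qquad∎$$

**Theorem 8.** *There is an absolute constant $s_0$ such that, for every $s\ge s_0$ and every input fixed in advance,*
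$$\mathrm{opt}_s^+\le1.944\cdot\mathbb E[rev(\mathrm{RSBP})].$$

*Proof.* Let $1,\dots,J$ be the windows that the algorithm uses, and let $\nu$ be the number of them that start at or after $T-s$. The time remaining at the start of window $j$ is $L_j/(1-q)$. Hence
$$\nu\ge\big\lfloor\log_{1/q}\big((1-q)s/L^*\big)\big\rfloor,$$
which tends to infinity with $s$, independently of the input. Assume that $\nu\ge1$.

Fix a schedule OPT that earns $\mathrm{opt}^+_s$. If OPT picks up $r$ in window $a$, which may exceed $J$, define
$$y_{j,r}=\begin{cases}\kappa,&j\le a,\\K_{j-a},&a<j\le a+m,\\0,&j>a+m.\end{cases}$$
For requests outside OPT, put $y_{j,r}=0$.

*Comparison within one window.* Fix $j\le J$ and condition on the history before window $j$. Apply Lemma 1(b) to OPT. Use probability $K_i$ for window $j-i$, for each $1\le i\le m$ for which that window exists. Use probability $\kappa$ for the whole interval from the start of window $j$ to $T$. By (1), the resulting random set fits in
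$$BL_j+4(m+1)\le L_j.$$
Its intersection with $P_j$ is therefore a feasible distribution in step 2, with marginals $y_{j,r}$. The algorithm cannot identify this distribution, but it optimizes over a convex set that contains it. First-order optimality gives
$$\sum_{r\in P_j}p_r\,\varphi(x_{j,r})\,(y_{j,r}-x_{j,r})\le0 .$$
Thus the conditional expected revenue in window $j$ satisfies
$$\sum_{r\in P_j}p_rx_{j,r}\ \ge\ \sum_{r\in P_j}p_r\,h(y_{j,r},x_{j,r}).$$
Summing over windows, we obtain
$$\mathbb E[rev(\mathrm{RSBP})]\ge\sum_rp_rY_r,\qquad Y_r:=\mathbb E\sum_{j\le J:\ r\in P_j}h(y_{j,r},x_{j,r})\ \ge0.\tag{3}$$
It remains to bound $Y_r$ for a request $r$ that OPT picks up in window $a$.

*Case 1: $a+m\le J$.* Let $j_0\le a+1$ be the first window by whose start $r$ has been released. For $j\ge j_0$, let $\pi_j$ be the probability that $r$ is pending at the start of window $j$. Then $\pi_{j_0}=1$, and for $j_0\le j\le J$,
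$$\pi_{j+1}=\mathbb E\big[\mathbf 1_{r\in P_j}(1-x_{j,r})\big].$$
Define $v_j=c$ for $j\le a+1$, and $v_{a+i+1}=c(1-z_i)$ for $1\le i\le m$. For all $j\le a+m$ and $x\ge0$,
$$h(y_{j,r},x)\ge v_j-(1-x)v_{j+1}.$$
This follows from (2) when $j\le a$, and from Lemma 7 otherwise. Since $v_{a+m+1}=0$,
$$Y_r\ge\sum_{j=j_0}^{a+m}(v_j\pi_j-v_{j+1}\pi_{j+1})=c.$$

*Case 2: $a+m>J$.* Now $y_{j,r}\ge\kappa$ for every $j\le J$. Let $\pi$ be the probability that the algorithm never serves $r$. By (2), each term in $Y_r$ is at least $cx_{j,r}$, so $Y_r\ge c(1-\pi)$.

Each term is also at least $\kappa$. The request is released by time $T-s$, so if it is never served there are at least $\nu$ terms. Hence $Y_r\ge\kappa\nu\pi$. Together these bounds give
$$Y_r\Big(\frac1c+\frac1{\kappa\nu}\Big)\ge1.$$

The last inequality also holds in Case 1. Substituting it into (3) yields
$$\mathrm{opt}_s^+\le\Big(\frac{103}{53}+\frac1{\kappa\nu}\Big)\,\mathbb E[rev(\mathrm{RSBP})].$$
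Since $103/53<1.9434$, the theorem follows for large enough $s$. ∎

## 5 Fixed graphs

When windows are long compared with the number of vertices, a deterministic server can follow a fractional route almost without loss. The standard water-filling analysis [8, 12, 14] then applies.

**Theorem 9.** *On graphs with $N$ vertices and for $s>N^2$, there is a deterministic algorithm with ratio at most $\frac e{e-1}\cdot\frac{s+2}{s-N^2}$ against $\mathrm{opt}_s$.*

*Proof.* Use windows of length $s$ starting at $\tau_1,\dots,\tau_J=T-s$, as in Theorem 3. Call a nonnegative vector $x$, indexed by the released requests, *feasible* if some circulation of cost at most $s+2$ has the following property. On each ordered pair $(u,v)$, its flow is at least the sum of $x_r$ over requests from $u$ to $v$.

Let $O_j$ be the set of benchmark requests picked up in $(\tau_{j-1},\tau_j]$, and let $O=\bigcup_jO_j$. The indicator vector of $O_j$ is feasible at time $\tau_j$: copy that part of the schedule and return to its first source.

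*The fractional solution.* Maintain totals $X_r$, initially zero, and let $\psi(X)=\max\{0,1-e^{X-1}\}$. At time $\tau_j$, choose a feasible $x$ maximizing
$$\sum_rp_r\int_{X_r}^{X_r+x_r}\psi ,$$
and then add it to $X$. We may take $X_r+x_r\le1$. First-order optimality and the monotonicity of $\psi$ give
$$\sum_{r\in O_j}p_r\psi(X_r+x_r)\le\sum_rp_rx_r\psi(X_r+x_r)\le\sum_rp_r\int_{X_r}^{X_r+x_r}\psi .$$
Summing over $j$ and using monotonicity again, the final totals satisfy
$$\sum_{r\in O}p_r\big(1-e^{X_r-1}\big)\le\sum_rp_r\big(X_r-e^{X_r-1}+e^{-1}\big).$$
Since $e^{X_r-1}\ge e^{-1}$, it follows that $\sum_rp_rX_r\ge(1-1/e)\,\mathrm{opt}_s$.

*The route.* In each window, multiply the chosen circulation by $\sigma=(s-N^2)/(s+2)$. By flow integrality, there is an integral circulation of no greater cost whose flows are at least the rounded-down scaled flows. Add one copy of every ordered pair of distinct vertices. The result is connected and Eulerian, costs at most $s$, and dominates the scaled circulation. The server follows an Euler tour. On each arc it carries the most valuable available request among those released by $\tau_j$, if there is one.

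Fix a pair $(u,v)$ and a threshold $\theta>0$, and consider the requests from $u$ to $v$ of revenue at least $\theta$. In each window, the server either finishes all of those released by $\tau_j$, or serves at least $\sigma\sum x_r$ of them. By induction, the number it has served is always at least $\sigma\sum X_r$, with both sums taken over these requests. Integrating over $\theta$ and summing over pairs shows that its revenue is at least $\sigma\sum_rp_rX_r$. ∎

## 6 Appendix

### 6.1 Proof of the general lower bound

*Proof of Theorem 2.* In this proof we measure time in half segments. Edge weights may thus be as large as 2, the benchmark must finish by time $n+2$, and the algorithm has until time $n+2+2s$. Put
$$b(t)=n+t,\qquad\alpha_k=2^{\min\{k,6\}}-1,\qquad M=3n .$$

**The graph.** We first define an unweighted graph $H$, whose vertices we call *sites*.

- There are $2n+1$ disjoint paths, called *streets*, each with sites numbered $0,\dots,n$.
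- For every set of at most two street sites there are $2n$ further sites, called *ports*. They are adjacent to the sites of that set, and we say they are *attached* to them.
- All ports are adjacent to each other.

The graph $H$ has diameter 2, and every site has at most two street sites as neighbors. The origin is a port attached to nothing.

Replace each site by two vertices at distance $\eta$. Vertices of different sites are at their distance in $H$. Every request has revenue 1 and goes from the first vertex of a site to its second. At most $M$ requests will be released per site at each of the times $0,\dots,n$. We fix $\eta$ so small that all these rides, with their return moves, take total time less than 1.

**The algorithm's walk.** Fix a deterministic algorithm. For an integer $t$, the server is at no more than one site during $[t,t+1)$. Call that site $x_t$. If there is none, the server is making a move of length 2 from $x_{t-1}$ to $x_{t+1}$, and we let $x_t$ be a port adjacent to both.

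Thus $x_0,\dots,x_{n-1}$ is a walk in $H$ that may stay in place, and $x_t$ is determined by the releases up to time $t$. From now on, a *visit* means a step of this walk. Let $k_v$ be the number of visits to $v$.

The *stock* of a site is the number of requests released there since its last visit, or since the beginning if it has not been visited. At step $t\le n-1$, after the releases at time $t$, we credit the algorithm with the stock of $x_t$ and reset that stock to zero. Let $A$ be the total credit.

**The adversary.** A street is *dead* at time $t$ if one of $x_0,\dots,x_{t-1}$ is a port attached to a site of that street. Otherwise it is *live*. A site is *active* if it lies on a dead street, or if it is a port all of whose attached sites lie on dead streets. At each time $t=0,\dots,n$, the adversary does the following.

1. It releases $b(t)+64E$ requests at site $t$ of every live street.
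2. At every active site, it raises the stock to $b(t)+E\alpha_k$ if the stock is lower, where $k$ is the number of earlier visits to that site.

Stocks never exceed $M$. A street can be entered only through an attached port, so it is dead before any of its sites is visited. Every visited site is active after its first visit.

**The algorithm's revenue.** A visit at time $t$ to a site with $k$ earlier visits is credited at most $b(t)+E\alpha_k$, except possibly for a first visit to a street site.

Suppose a street is killed at step $d$. Rule 1 last applies to it at time $d$. A first visit to one of its sites at time $t>d$ therefore exceeds $b(t)$ by at most $(64E-(t-d))^+$. The total excess on this street is at most $(64E)^2/2\le n/2$.

Step $d$ kills at most two streets. It is a visit to an inactive port, so its credit is 0, which falls short of $b(d)$ by at least $n$. This cancels the excess on both streets, and therefore
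$$A\le\sum_{t=0}^{n-1}b(t)+E\sum_v\sum_{k=0}^{k_v-1}\alpha_k.\tag{4}$$
From time $n$ onward, the server reaches at most $2s+3$ sites. Its revenue $R$ thus satisfies
$$R\le A+(2s+3)M\le(n+2s+3)M\le4n^2.\tag{5}$$

**The offline schedule.** For each visited site $v$, let $t_v$ be the step of its last visit. List the visited sites in increasing order of $t_v$.

If consecutive entries $u,v$ are not adjacent in $H$, then $t_v>t_u+1$ and at least one of them is a street site. Between them, insert a *connector*: a port attached to exactly the street sites in $\{u,v\}$. There are $2n$ such ports, so all connectors can be chosen distinct and unvisited. Write the length of the resulting list as $n-w$.

Charge this connector to step $t_u+1$ if $u$ is a street site, and to step $t_v-1$ otherwise. Different connectors are charged to different steps, and none of these steps is a last visit. The visits to any one site $x$ receive at most five charges: two from each of its at most two street neighbors, and one from the connector preceding $x$ itself. Since $x$ has $k_x-1$ visits other than its last,
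$$w\ge\sum_v(k_v-6)^+.\tag{6}$$

Schedule the list at times $w+1,\dots,n$. At most $n-1-t_v$ entries follow $v$, so $v$ is scheduled at a time $t\ge t_v+1$. There the schedule earns everything ever credited at $v$, plus the stock $b(t)+E\alpha_{k_v}$.

A connector between $u$ and $v$ is scheduled at a time $t\ge t_v$. Any street containing $u$ or $v$ is dead by then, so the connector is active and yields $b(t)$.

At most $2n$ streets die, so some street stays live. The schedule is at site $t$ of this street at each time $2\le t\le w-1$, earning $b(t)+64E$. This leaves two time units to reach the street and two to reach the first entry of the list. If $w\in\{1,2\}$, the schedule goes directly to the first entry. If $w=0$, the first entry is the origin.

At most two of the first $w$ time slots are unused. Serving the rides delays the schedule by less than 1 in total, so it finishes in time. Hence
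$$\mathrm{opt}_s\ge A+\sum_{t=1}^nb(t)+E\sum_v\alpha_{k_v}+64Ew-2M.\tag{7}$$

**Comparison.** Induction on $k$ shows that
$$\alpha_k-\sum_{j=0}^{k-1}\alpha_j+64(k-6)^+=k\qquad(k\ge0).$$
Since $\sum_vk_v=n$, inequalities (4), (6) and (7) give $\mathrm{opt}_s-2A\ge En-2M$. By (5) and $s\ge2$,
$$\mathrm{opt}_s-2R\ge En-(4s+8)M\ge(E-24s)n.$$
The theorem follows because $R\le4n^2$. ∎

### 6.2 Proof for the randomized algorithm

*Proof of Lemma 6.* Summing the geometric series in (1) gives
$$B=\lambda\sum_{i=1}^mq^{-i}d_i^2+\frac{\kappa q^{-m}}{1-q}.\tag{8}$$
We solve a continuous version of the problem and then discretize. Let
$$k=\frac1{16},\qquad\lambda_*=\frac{k^{-k}-k}{1+k}=\frac{16\cdot2^{1/4}-1}{17}.$$
Since $2^{1/4}>1.189$, we have $\lambda_*>1.06=\lambda$.

For a parameter $g$ decreasing from 1 to $k$, define $z$ and $u$ by
$$z=\frac{g^{-k}-g}{\lambda_*(1+k)},\qquad e^u=\frac{g^k+k/g}{1+k}.$$
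With $D=g+kg^{-k}$, we have
$$e^u=\frac{Dg^{k-1}}{1+k},\qquad\frac{dz}{dg}=-\frac D{\lambda_*(1+k)g},\qquad\frac{du}{dg}=-\frac{k(g^{-k}-g)}{gD}.$$
Thus $u$ increases from 0 to a value $U$ with $e^U=(1+k^k)/(1+k)$, while $z$ increases from 0 to 1. The function $z(u)$ is increasing and continuous on $[0,U]$ and smooth on $(0,U]$, so it is absolutely continuous.

The derivatives above give
$$1-\sqrt{kz\,\frac{du}{dz}}=1-\frac{k(g^{-k}-g)}D=\frac{(1+k)g}D.$$
Changing variables to $g$, we obtain
$$\lambda_*\int_0^Ue^u\Big(\sqrt{z'(u)}-\sqrt{kz(u)}\Big)^2du=\int_k^1g^k\,dg=\frac{1-k^{k+1}}{1+k}=1-ke^U.\tag{9}$$

Now put $\delta=U/m$, $q=e^{-\delta}$, $\kappa=k\delta$ and $z_i=z(i\delta)$. Then
$$d_i^2=\delta\Big(\sqrt{(z_i-z_{i-1})/\delta}-\sqrt{kz_i}\Big)^2.$$
As $m\to\infty$, the step functions with values $(z_i-z_{i-1})/\delta$ converge to $z'$ in $L^1$, so their square roots converge in $L^2$. The step functions with values $z_i$ and $q^{-i}$ converge uniformly to $z(u)$ and $e^u$.

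Hence the sum in (8) converges to the integral in (9), and the last term of (8) converges to $ke^U$. Therefore
$$B\ \longrightarrow\ \frac\lambda{\lambda_*}\big(1-ke^U\big)+ke^U<1,$$
and every sufficiently large $m$ satisfies the lemma. ∎
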